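\documentclass[11pt]{article}
\usepackage[letterpaper, text={6.5in, 9.0in}]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tod}{\stackrel{D}{\longrightarrow}}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

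\begin{document}

\title{Sliced Inverse Regression Without Normality: Eigenvalues and Dimension Tests in the Proportional Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{zeng} found the limits and fluctuations of the eigenvalues of sliced inverse regression (SIR) when $p/n\to\gamma<1$, for normal predictors and finitely many slices. We remove normality for $\gamma\in(0,1)$. We require only bounded moments of one-dimensional projections and a small-ball condition, so quadratic forms in the predictors need not concentrate. We represent the SIR matrix as a leverage-weighted population matrix, plus an explicit bias of order $n^{-1/2}$, plus an asymptotically Gaussian matrix with explicit covariance. The normal-theory eigenvalue limits hold for every response if and only if the Mahalanobis norm of the predictor concentrates. For independent or log-concave coordinates, the null eigenvalues follow a Gaussian orthogonal ensemble with a deterministic shift, which need not vanish under the linearity condition. For elliptical predictors, Li's test and its high-dimensional corrections can have size tending to one. We construct an affine invariant leave-two-out test that has the nominal asymptotic size, and is consistent, with no structural condition beyond linearity and coverage. We also obtain the error of the SIR directions.

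\bigskip\noindent
{\bf Keywords}: dimension reduction, Gaussian orthogonal ensemble, leverage, linearity condition, proportional asymptotics, universality.

\bigskip\noindent
{\bf MSC2020 subject classifications}: Primary 62H12, secondary 62H15, 60B20.
\end{abstract}

\section{Introduction}

Let $Y$ be a real response and $X\in\bR^p$ a predictor with mean $\mu$ and covariance matrix $\Sigma\succ0$. In the model of \citet{li},
\begin{equation}\label{eq:model}
Y=g(B^TX,\epsilon),
\end{equation}
the link $g$ is unknown, $B$ is a $p\times d$ matrix, and $\epsilon$ is independent of $X$. Sliced inverse regression (SIR) groups $n$ observations into $H$ slices by their responses and diagonalizes the between-slice covariance matrix of the standardized predictors. The leading eigenvectors estimate the column space of $B$. The eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ are used to select $d$, usually through $T_d=n\sum_{k>d}\hat\lambda_k$. The method rests on the {\em linearity condition}, which says that $\bE(X\mid B^TX)$ is affine in $B^TX$. Every elliptical distribution satisfies it.

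\citet{zeng} analyzed SIR when $p/n\to\gamma<1$ and $X$ is normal. Rotation invariance gives them an exact representation in terms of a matrix-variate Beta distribution. They deduce that
\begin{equation}\label{eq:normal}
\hat\lambda_k=\gamma+(1-\gamma)\rho_k^2+o_p(1),\qquad k\le H-1,
\end{equation}
where $\rho_k^2$ is the population eigenvalue. They also show that the null eigenvalues fluctuate like those of the Gaussian orthogonal ensemble (GOE), and they calibrate three tests for $d$. They suggest that such results may be robust to nonnormality, and they leave open which distributions satisfying the linearity condition allow an extension. This paper addresses that question.

\subsection{Related work}

For fixed $p$, \citet{bura} freed Li's test from normality by using a weighted chi-squared limit. In proportional dimension, distributional results for related statistics have relied on independent coordinates; see \citet{zheng} for the multiple correlation coefficient, \citet{bcf} for MANOVA, and \citet{yang} for canonical correlations. \citet{bg} allow general signal variables in canonical correlation analysis, with Gaussian or nearly Gaussian noise.

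Dependent coordinates have been treated under concentration of quadratic forms. \citet{hong} obtain first-order limits for quadratic forms in the resolvent of a sample covariance matrix, while \citet{fan} and \citet{ma} prove anisotropic local laws. \citet{zhang} prove conditional normality of out-of-sample predictions under a Poincar\'e inequality. These hypotheses exclude scale mixtures of normal distributions with a fixed nondegenerate mixing law. For such mixtures, \citet{elk} showed that quadratic forms in the inverse sample covariance matrix have different limits; see also \citet{ay} on unequal leverages.

To our knowledge, neither the fluctuations of SIR nor a valid SIR dimension test is available in the proportional regime without such structure.

\subsection{Overview of main results}

Throughout, $H$ is fixed and $p/n\to\gamma\in(0,1)$. Section~\ref{sec:sir} introduces a population weight $w$, which approximates one minus the leverage of an observation.

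Section~\ref{sec:rep} contains the main result, Theorem~\ref{thm:rep}. It takes the place of the Beta representation and describes the SIR matrix to order $n^{-1/2}$. It requires neither \eqref{eq:model} nor linearity.

Section~\ref{sec:values} treats the eigenvalues. Theorem~\ref{thm:first} gives their limits and a necessary and sufficient condition for \eqref{eq:normal} to hold for all responses. Theorem~\ref{thm:goe} extends the GOE law and identifies a shift that is absent under normality.

Section~\ref{sec:test} shows that the normal-theory tests can fail under linearity. Theorem~\ref{thm:test} provides a test that remains valid. Section~\ref{sec:dir} treats the directions, and Section~\ref{sec:disc} discusses limitations. The supplementary material contains the proofs.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For functions of one observation, $\langle\phi,\psi\rangle=\bE(\phi\psi)$ and $\|\phi\|_2^2=\langle\phi,\phi\rangle$. Eigenvalues $\lambda_j(\cdot)$ are in decreasing order. An eigenvalue is {\em separated} if its distance from the others is bounded below in $n$. The constants $c,C>0$ do not depend on $n$. The $m\times m$ GOE matrix $\cG_m$ has diagonal variance 2 and off-diagonal variance 1.

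A random variable is {\em asymptotically $\cN(0,\sigma_n^2)$} if $\sigma_n$ is bounded and its characteristic function is $\exp(-\sigma_n^2\theta^2/2)+o(1)$ for each $\theta$. A symmetric random matrix $W_n$ of fixed size is {\em asymptotically Gaussian with variance $\sigma_n^2(\Theta)$} if $\tr(\Theta W_n)$ is asymptotically $\cN(0,\sigma_n^2(\Theta))$ for every bounded nonrandom sequence of symmetric matrices $\Theta$.

\section{Sliced Inverse Regression}\label{sec:sir}

\subsection{SIR as least squares}

Put
\[
Z=\Sigma^{-1/2}(X-\mu),\quad x=(1,Z^T)^T,\quad N=p+1,\quad \gamma_n=N/n,\quad q=H-1 .
\]
Let $f\in\bR^q$ be the vector of the first $q$ slice indicators, standardized so that $\bE f=0$ and $\bE(ff^T)=I$. Let $\bar f$ and $\hat\Sigma_f$ be the sample mean and covariance of $f_1,\dots,f_n$, with divisor $n$, and set $\hat f_i=\hat\Sigma_f^{-1/2}(f_i-\bar f)$. The slice labels determine the $\hat f_i$ up to a common orthogonal transformation.

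Let $P$ be the hat matrix of the regression on $X$ with an intercept. Define
\begin{equation}\label{eq:K}
K=\frac1n\sum_{i,j}P_{ij}\hat f_i\hat f_j^T=I-\hat\Sigma_f^{-1/2}\,\frac Qn\,\hat\Sigma_f^{-1/2},\qquad Q=\sum_{i,j}(I-P)_{ij}f_if_j^T .
\end{equation}
We use two algebraic facts from \citet[Proposition 2]{zeng}. The eigenvalues of $K$ are $\hat\lambda_1,\dots,\hat\lambda_q$. If $\hat\lambda_k>0$ is simple with unit eigenvector $\hat a_k$, then the $k$th SIR direction $\hat b_k$ is $\hat\lambda_k^{-1/2}$ times the least squares slope of $\hat a_k^T\hat f_i$ on $X_i$.

\subsection{Population quantities}

The ordinary population regression of $f$ on $x$ gives
\[
\bar\beta=\bE(xf^T),\qquad \bar r=f-\bar\beta^Tx,\qquad A=\bar\beta^T\bar\beta .
\]
The eigenvalues of $A$ are the population SIR eigenvalues $\rho_1^2\ge\dots\ge\rho_q^2$. Under \eqref{eq:model} and linearity, $\rank(A)\le d$ \citep{li}. Equality is the {\em coverage condition}.

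\begin{assumption}\label{ass:mom}
The observations are iid, with a law that may depend on $n$, and $p/n\to\gamma\in(0,1)$. The number $H$ is fixed, and the slices are nonrandom with probabilities bounded below. For each $k$, $\sup_n\sup_{\|a\|=1}\bE|a^TZ|^k<\infty$.
\end{assumption}

\begin{assumption}\label{ass:sb}
For each $\eps>0$ there is $c>0$ such that, for all large $n$, $\bP(\|\Pi Z\|^2\le cp)\le\eps$ for every orthogonal projection $\Pi$ of rank at least $\eps p$.
\end{assumption}

Both assumptions are in force from now on. Slices of equal count are treated in Section~\ref{sec:count}.

Assumption~\ref{ass:sb} keeps the sample covariance matrix away from singularity; \citet{yaskov} used a condition of this kind for the same purpose. By Chebyshev's inequality, it holds if $\var(\|\Pi Z\|^2)=o(p^2)$ uniformly in $\Pi$. It also holds if $\sup_{n,\|a\|=1}\bP(|a^TZ|\le t)\to0$ as $t\downarrow0$, by Markov's inequality for the number of small coordinates of $\Pi Z$.

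\subsection{Leverage-weighted quantities}

Consider the following equation for a positive definite $N\times N$ matrix $M$:
\begin{equation}\label{eq:M}
M^{-1}=\bE(wxx^T),\qquad w=\frac1{1+x^TMx/n}.
\end{equation}
Up to scaling, this is the equation of the multivariate $t$ scatter functional \citep{kent}. It is also a canonical equation of the kind studied by \citet{girko}. On square integrable functions of one observation, define
\[
(\cT\phi)(x)=\frac wn\,x^TM\,\bE(w\phi\, xx^T)\,Mx .
\]

\begin{prop}\label{prop:M}
For large $n$, equation \eqref{eq:M} has a unique solution. It satisfies $I\preceq M\preceq CI$ and $\bE w=1-\gamma_n$. The operator $\cT$ is self-adjoint and positive semidefinite, with $\|\cT\|\le1-c$, $\cT1=1-w$, and $\sup|\cT\phi|\le C\|\phi\|_2$.
\end{prop}

We may therefore set $\cU=\cT(I-\cT)^{-1}$, acting entrywise on matrix-valued functions. The population regression with weight $w$ gives
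\begin{gather*}
\beta=M\,\bE(wxf^T),\qquad r=f-\beta^Tx,\qquad u=wrr^T,\qquad v=\cU u,\\
R=\bE u,\qquad K^*=I-R .
\end{gather*}
Since $\cT$ has a nonnegative kernel, $v$ takes positive semidefinite values. Write $\lambda_k^*=\lambda_k(K^*)$.

\section{An Asymptotic Representation}\label{sec:rep}

Let primes denote an independent copy of the observation, and define
\begin{equation}\label{eq:Omega}
\Omega=n^{-3/2}\,\bE\{w^2w'^2(x^TMx')^3\,r\,r'^T\}.
\end{equation}

\begin{theorem}\label{thm:rep}
Under Assumptions~\ref{ass:mom} and~\ref{ass:sb}, $\Omega$ is bounded and
\[
K=K^*+n^{-1/2}(\Omega+W_n),
\]
where $W_n$ is asymptotically Gaussian with variance
\begin{equation}\label{eq:var}
\sigma_n^2(\Theta)=\var\bigl[\tr\{\Theta(u+v)\}-f^TR\Theta f\bigr]+2\,\bE\tr(\Theta u\Theta v).
\end{equation}
\end{theorem}

The weight appears because each fitted residual is the leave-one-out residual multiplied by $1-P_{ii}$, and $1-P_{ii}$ is close to $w_i$. The first term of \eqref{eq:var} comes from single observations, including their effect on the leverages of the others. The second comes from the off-diagonal entries of $P$.

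The proof uses leave-one-out expansions, as in \citet{elk2}, and the characteristic function method of \citet{tikh}. Its main step shows that the estimation error in a leave-one-out prediction is conditionally normal with covariance $v/w$. Concentration of quadratic forms is replaced by a bound on third-moment tensors, which follows from Assumption~\ref{ass:mom} alone.

\section{SIR Eigenvalues}\label{sec:values}

\subsection{First-order behavior}

We say that the {\em thin-shell condition} holds if $\|Z\|^2/p\toP1$.

\begin{theorem}\label{thm:first}
Suppose Assumptions~\ref{ass:mom} and~\ref{ass:sb} hold.
\begin{enumerate}
\item[(a)] For $k\le q$, $\hat\lambda_k=\lambda_k^*+O_p(n^{-1/2})$.
\item[(b)] We have $\|K^*-\gamma_nI-(1-\gamma_n)A\|\le C\{\var(\|Z\|^2)\}^{1/2}/n$. Hence the thin-shell condition implies \eqref{eq:normal} for every response.
\item[(c)] If the thin-shell condition fails, then along a subsequence there are a three-valued response satisfying Assumption~\ref{ass:mom} and an $\eps>0$ such that $\bP(\hat\lambda_2\le\gamma-\eps)\to1$. Thus \eqref{eq:normal} fails.
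\end{enumerate}
\end{theorem}

Only the single quadratic form $\|Z\|^2$ matters here. The response constructed for (c) need not follow \eqref{eq:model} with fixed $d$. The next example shows that failure also occurs in a single-index model with elliptical predictors.

\begin{example}\label{ex:ell}
Let $Z=\xi Z^*$, where $Z^*\sim\cN(0,I_p)$ and $\xi>0$ is independent of $Z^*$. Suppose $\xi$ has a fixed nondegenerate law with all moments finite and $\bE\xi^2=1$. Let $Y$ be the first coordinate of $Z$, and cut it at its quartiles $\pm y_*$ into three slices. Linearity and coverage hold with $d=1$, so $\rho_2^2=0$. Define $c_*$ by $\bE(1+c_*\xi^2)^{-1}=1-\gamma$. Then
\[
\hat\lambda_2\toP\gamma+\frac{D^2}{1-\gamma},\qquad D=\bE\left(\frac{1-2\cdot1\{|Y|>y_*\}}{1+c_*\xi^2}\right)>0 .
\]
\end{example}

\subsection{Fluctuations}

\begin{coro}\label{cor:simple}
If $\lambda_k^*$ is separated, with unit eigenvector $a$, then $\sqrt n(\hat\lambda_k-\lambda_k^*)-a^T\Omega a$ is asymptotically $\cN(0,\sigma_n^2(aa^T))$.
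\end{coro}

The GOE appears under one further condition on the predictors.

\begin{assumption}\label{ass:q}
For some $\nu\in[0,1/2)$, $\var(Z^T\Lambda Z)\le Cp^\nu\|\Lambda\|_F^2$ for all symmetric $\Lambda$.
\end{assumption}

All our conditions on $Z$ hold if its coordinates are independent with uniformly bounded moments. They also hold if $Z$ is log-concave, because its Poincar\'e constant is then $O(\log p)$ \citep{klartag}.

When $\rank(A)=d<q$, let $O$ be a $q\times(q-d)$ matrix whose columns are an orthonormal basis of the kernel of $A$, and put $f^\circ=O^Tf=O^T\bar r$. Define
\[
\Gamma_n=p^{-1/2}\,\bE\{(\|Z\|^2-p)\,\bar r\bar r^T\}.
\]
Below, conditions on $\rho_d^2$ are void when $d=0$.

\begin{theorem}\label{thm:goe}
Under Assumptions~\ref{ass:mom}--\ref{ass:q}, $\Omega\to0$ and
\begin{equation}\label{eq:Kstar}
K^*=\gamma_nI+(1-\gamma_n)\Bigl(A+\frac{\sqrt p}{n}\Gamma_n\Bigr)+o(n^{-1/2}).
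\end{equation}
\begin{enumerate}
\item[(a)] {\em Null eigenvalues.} Suppose $\rank(A)=d<q$, $\rho_d^2\ge c$, and $O^T\Gamma_nO\to\Gamma$. Then, jointly in $j\le q-d$,
\[
\frac n{\sqrt p}(\hat\lambda_{d+j}-\gamma_n)\tod\lambda_j\bigl\{(1-\gamma)\Gamma+\sqrt{1-\gamma}\,\cG_{q-d}\bigr\}.
\]
\item[(b)] {\em Signal eigenvalues.} Suppose $\rho_k^2$ is separated, with unit eigenvector $a$, and put $\hat\rho_k^2=(\hat\lambda_k-\gamma_n)/(1-\gamma_n)$. Then $\sqrt n(\hat\rho_k^2-\rho_k^2)-\sqrt{p/n}\,a^T\Gamma_na$ is asymptotically centered normal with variance
\[
\var\{(a^T\bar r)^2-(1-\rho_k^2)(a^Tf)^2\}+\frac{2\gamma}{1-\gamma}(1-\rho_k^2)^2 .
\]
\item[(c)] Suppose \eqref{eq:model} and linearity hold with $d$ fixed, and $\var(X\mid B^TX)$ is nonrandom. Then $\Gamma_n\to0$.
\end{enumerate}
\end{theorem}

Normal predictors fall under (c). For them, (a) is the GOE law of \citet[Theorem 3(a)]{zeng}, and (b) contains the additional variance found in their Corollary 1. Linearity does not remove the shift, even when the coordinates are iid.

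\begin{example}\label{ex:skew}
Let the coordinates of $Z$ be iid from a fixed law with all moments finite and third moment $\kappa\ne0$. Let $Y$ be their sum divided by $\sqrt p$, and cut it at $0$ and $y_*>0$. By exchangeability, linearity holds with $d=1$. Here $\Gamma$ is a scalar, and $\Gamma/\kappa\to\infty$ as $y_*\to\infty$.
\end{example}

\section{Sequential Test for the Structural Dimension}\label{sec:test}

\subsection{Behavior of the normal-theory tests}

\citet{zeng} consider Li's test together with a corrected test, an exact test and a largest-eigenvalue test. The corrected test rejects when
\[
T_d>(p-d)(q-d)+z_\alpha\{2(p-d)(q-d)(1-p/n)\}^{1/2},
\]
where $z_\alpha$ is the upper-$\alpha$ quantile of the standard normal distribution function $\Phi$.

\begin{coro}\label{cor:size}
In Example~\ref{ex:ell}, each of the four tests rejects the true hypothesis $d=1$ with probability tending to one. Under the conditions of Theorem~\ref{thm:goe}(a), the size of the corrected test tends to
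\[
1-\Phi\Bigl(z_\alpha-\sqrt{\tfrac{1-\gamma}{2(q-d)}}\,\tr\Gamma\Bigr).
\]
In Example~\ref{ex:skew}, this limit can be arbitrarily close to $0$ or to $1$.
\end{coro}

\subsection{The leave-two-out test}

Example~\ref{ex:ell} shows that the null eigenvalues of $K$ have no universal center. We therefore replace $P$ by the matrix $L$ with zero diagonal and
\begin{equation}\label{eq:L}
L_{ij}=\frac{P_{ij}}{(1-P_{ii})(1-P_{jj})-P_{ij}^2}=x_i^T\Bigl(\sum_{k\ne i,j}x_kx_k^T\Bigr)^{-1}x_j,\qquad i\ne j .
\end{equation}
The second equality is the Woodbury identity. In the second form, $x_i$ and $x_j$ enter linearly, so the relation $\bE(xf^{\circ T})=0$ can be used directly. The first form shows that one regression suffices to compute $L$. The deletion of own-observation terms is borrowed from jackknife instrumental variables \citep{aik,chao} and from \citet{chenqin}.

Let $J=n^{-1}\sum_{i\ne j}L_{ij}\hat f_i\hat f_j^T$, and let $\hat\Pi_d$ project onto the eigenvectors of its $q-d$ smallest eigenvalues. Define
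\[
s_i=\sum_{j\ne i}L_{ij}\hat f_i^T\hat\Pi_d\hat f_j,\qquad U_d=\frac{\sum_is_i}{(2\sum_is_i^2)^{1/2}} .
\]
The {\em leave-two-out test} rejects dimension $d$ when $U_d>z_\alpha$. It is invariant under invertible affine maps of the predictors.

\begin{theorem}\label{thm:test}
Suppose Assumptions~\ref{ass:mom} and~\ref{ass:sb} hold, $\rank(A)=d<q$, and $\rho_d^2\ge c$.
\begin{enumerate}
\item[(a)] We have $J=\bar\beta^TM\bar\beta+O_p(n^{-1/2})$. The $q-d$ smallest eigenvalues of $\sqrt nJ$ differ by $o_p(1)$ from those of $\sqrt n\,O^TJO$. The latter matrix is asymptotically Gaussian with variance $2\bE\tr(\Theta u^\circ\Theta v^\circ)$, where $u^\circ=f^\circ f^{\circ T}/w$ and $v^\circ=\cU u^\circ$. Under Assumption~\ref{ass:q}, its limit is $\gamma^{1/2}(1-\gamma)^{-3/2}\cG_{q-d}$.
\item[(b)] $U_d\tod\cN(0,1)$.
\item[(c)] $U_{d'}\toP\infty$ for each $d'<d$. Hence the first dimension not rejected in the sequence $0,1,\dots$ equals $d$ with probability tending to $1-\alpha$.
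\end{enumerate}
\end{theorem}

Linearity and coverage serve only to identify $\rank(A)$ with the structural dimension. In particular, the theorem applies to both examples.

\subsection{Slices of equal count}\label{sec:count}

\begin{prop}\label{prop:count}
Suppose $Y$ has a continuous distribution function $F$. Let the slices be cut at random points $\hat y_h$ with $F(\hat y_h)-F(y_h)=O_p(n^{-1/2})$, where the nonrandom cut points $y_h$ satisfy Assumption~\ref{ass:mom}. Then Theorem~\ref{thm:rep} holds with $K^*$ evaluated at $(\hat y_h)$, and with $\Omega$ and $\sigma_n^2$ evaluated at $(y_h)$. If \eqref{eq:model} and linearity hold with $d=\rank(A)$, the limit laws in Theorems~\ref{thm:goe}(a) and~\ref{thm:test} are unchanged.
\end{prop}

Sample quantiles satisfy the condition on $\hat y_h$.

\section{SIR Directions}\label{sec:dir}

Let $\beta_Z$ consist of the last $p$ rows of $\beta$, and put $V=v/w$.

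\begin{theorem}\label{thm:dir}
Suppose Assumptions~\ref{ass:mom} and~\ref{ass:sb} hold, and $\lambda_k^*\ge c$ is separated, with unit eigenvector $a$. Put $b_k^*=\beta_Za/\sqrt{\lambda_k^*}$ and choose $\hat a_k^Ta\ge0$.
\begin{enumerate}
\item[(a)] The component of $\Sigma^{1/2}\hat b_k-b_k^*$ along any nonrandom unit vector is $O_p(n^{-1/2})$, and
\[
\|\Sigma^{1/2}\hat b_k-b_k^*\|^2=a^T\bE(V)a/\lambda_k^*+o_p(1).
\]
\item[(b)] For a new observation $(X_0,Y_0)$,
\[
\hat b_k^T(X_0-\bar X)=a^T(\beta^Tx_0+t_0)/\sqrt{\lambda_k^*}+o_p(1),
\]
where $\bE\{\exp(\imath\theta^Tt_0)\mid X_0,Y_0\}-\exp\{-\theta^TV(x_0)\theta/2\}\toP0$ for each $\theta$.
\item[(c)] Under the thin-shell condition, $\beta-\bar\beta\to0$ and $\bE V-\gamma(I-A)/(1-\gamma)\to0$.
\end{enumerate}
\end{theorem}

Under the thin-shell condition, $\|b_k^*\|^2=\rho_k^2/\lambda_k^*+o(1)$ and the squared error is $\gamma(1-\rho_k^2)/\{(1-\gamma)\lambda_k^*\}+o_p(1)$. These are the constants $\kappa_k^2$ and $\tau_k^2$ of \citet[Section 6]{zeng}. In general, SIR is centered at the weighted coefficient, and the variance of the noise depends on the new predictor.

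\section{Discussion and Conclusion}\label{sec:disc}

In proportional dimension, SIR estimates a population regression weighted by one minus the leverage. The normal theory is the case in which this weight is nearly constant. Variation of the weight of order one can change the eigenvalue limits, and variation of order $n^{-1/2}$ can already shift the GOE law. The leave-two-out matrix removes both effects on the null eigenvalues.

Our results are asymptotic, so they do not replace the finite-sample statements that \citet{zeng} prove under normality. They also do not cover the finer scale those authors obtain when $\gamma=0$, or arbitrary response-dependent slicing rules. We have not tried to minimize the number of moments, and we have not studied the new test numerically.

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
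\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\thefact}{S\arabic{fact}}

\begin{center}{\LARGE Supplementary Material}\end{center}

We write $T=O_*(a_n)$ if $\bE\|T\|^k\le C_ka_n^k$ for every $k$, and $T=O_2(a_n)$ if this holds for $k=2$. Bounds of the first kind multiply, by H\"older's inequality, and are preserved by conditional expectation. They are uniform over indices, nonrandom unit vectors, and input functions with given moment bounds.

The index $0$ denotes an additional independent observation. For a function $\phi$ of one observation, $\phi_i$ is its value at observation $i$. The operator $\bE_i$ integrates over observation $i$ only, and $\bE'$ is expectation given observation $0$. A superscript such as $(i)$ or $(ij)$ means that these observations are deleted, with the divisor $n$ unchanged.

\section{Auxiliary Facts}

\begin{fact}\label{f:mom}
If a matrix $\Lambda$ is independent of $x$ and $\|\Lambda\|_F=O_*(a_n)$, then $\Lambda x=O_*(a_n)$. Also,
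\[
\|\bE(\phi x)\|\le\|\phi\|_2,\qquad \|\bE(\phi xx^T)\|\le C\|\phi\|_2,\qquad \|\bE(\phi x^{\otimes3})\|_F\le Cn^{3/4}\|\phi\|_2 .
\]
\end{fact}
The first claim is Minkowski's inequality over the rows of $\Lambda$. The next two follow from the Cauchy--Schwarz inequality. For the last, the squared norm is $\bE\{\phi\phi'(x^Tx')^3\}$, and $x^Tx'=O_*(\sqrt n)$.

\begin{fact}\label{f:burk}
Let $T$ be a function of the sample with values in a Euclidean space. If $T-T^{(i)}=O_*(a_n)$ for all $i$, then $T-\bE T=O_*(\sqrt n\,a_n)$ in the norm of that space.
\end{fact}
This is Burkholder's inequality in Hilbert space, applied to the Doob martingale of $T$.

\begin{fact}\label{f:avg}
If $T_i=O_*(a_n)$ and $T_i-T_i^{(j)}=O_*(a_n/\sqrt n)$ for $j\ne i$, then $\sum_i(1-\bE_i)T_i=O_2(\sqrt n\,a_n)$.
\end{fact}
This is the standard second-moment form of fluctuation averaging. The operators $1-\bE_i$ are commuting orthogonal projections. Hence the covariance of terms $i\ne j$ is the inner product of $(1-\bE_i)(1-\bE_j)T_i$ and $(1-\bE_i)(1-\bE_j)T_j$, which is $O(a_n^2/n)$.

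\begin{fact}[see \citealp{ss}, Chapter V]\label{f:pert}
Let $\Lambda^*$ be symmetric of fixed size. Let the columns of $O$ be an orthonormal basis of one eigenspace, whose eigenvalue is at distance at least $c$ from the rest of the spectrum. If $\Lambda$ is symmetric and $\|\Lambda-\Lambda^*\|=\eps\to0$, then the corresponding eigenvalues of $\Lambda$ are within $C\eps^2$ of those of $O^T\Lambda O$. The corresponding spectral projection is within $C\eps$ of $OO^T$.
\end{fact}

Finally, intersecting the range of a projection of $\bR^N$ with $\{0\}\times\bR^p$ lowers its rank by at most one. Thus Assumption~\ref{ass:sb} gives constants $c_\eps>0$ such that
\begin{equation}\label{eq:sb}
\bP(\|\Pi x\|^2\le c_\eps n)\le\eps\qquad\text{whenever }\rank(\Pi)\ge\eps n .
\end{equation}

\section{Proofs for Section~\ref{sec:sir}}

For $\Lambda\succeq0$ put $w_\Lambda=(1+x^T\Lambda x/n)^{-1}$, and for $\Lambda\succ0$ put $\cE(\Lambda)=\Lambda^{-1}-\bE(w_\Lambda xx^T)$. If $\Lambda$ is bounded, then $1/w_\Lambda=O_*(1)$. For unit $a$, we have $1\le\bE\{w_\Lambda^2(a^Tx)^2\}\,\bE\{w_\Lambda^{-2}(a^Tx)^2\}$, and so
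\begin{equation}\label{eq:w2}
\bE(w_\Lambda^2xx^T)\succeq cI .
\end{equation}

\begin{lemma}[Stability]\label{l:stab}
If $c_0I\preceq M_1,M_2\preceq C_0I$, then $\|M_1-M_2\|\le C\{\|\cE(M_1)\|+\|\cE(M_2)\|\}$.
\end{lemma}

\begin{proof}
Let $\theta\in[1,C_0/c_0]$ be the least number with $M_1\preceq\theta M_2$ and $M_2\preceq\theta M_1$. By symmetry, we may assume that $\theta M_1^{-1}-M_2^{-1}$ has a unit null vector $a$. With $z=x^TM_2x/n$,
\[
\theta w_{M_1}-w_{M_2}\ge\frac{\theta}{1+\theta z}-\frac1{1+z}\ge(1-\theta^{-1})w_{M_2}^2 .
\]
By \eqref{eq:w2},
\[
0=a^T(\theta M_1^{-1}-M_2^{-1})a\ge c(1-\theta^{-1})-\theta\|\cE(M_1)\|-\|\cE(M_2)\| .
\]
Since $\|M_1-M_2\|\le C_0(\theta-1)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:M}]
For $\lambda>0$, the map $\Lambda\mapsto\{\lambda I+\bE(w_\Lambda xx^T)\}^{-1}$ preserves $\{0\preceq\Lambda\preceq I/\lambda\}$. By Brouwer's theorem it has a fixed point $\Lambda$, and $\Lambda\succeq I/(1+\lambda)$. We bound $\Lambda$ uniformly in $\lambda$ and $n$.

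For each spectral projection $\Pi$ of $\Lambda$, we have $\bE(w_\Lambda x^T\Lambda\Pi x)\le\rank(\Pi)$. Taking $\Pi=I$ gives $\bE w_\Lambda\ge1-\gamma_n$. Fix a small $\eps$, and let $\Pi$ correspond to the eigenvalues in $[C_1,\infty)$. If $\rank(\Pi)\ge\eps n$, then \eqref{eq:sb} gives $\bE w_\Lambda\le\eps+1/(c_\eps C_1)$. This is impossible for large $C_1$, so $\rank(\Pi)<\eps n$.

Put $z_1=x^T\Lambda\Pi x/n$ and $z_2=x^T\Lambda(I-\Pi)x/n$. Then $\bE\{z_1/(1+z_1+z_2)\}\le\eps$ and $\bE z_2\le C_1$. Outside an event of probability at most $3\eps$, we therefore have $z_1\le1+z_2$ and $z_2\le C_1/\eps$, so that $w_\Lambda\ge w_*:=(2+2C_1/\eps)^{-1}$. For unit $a$ and small $\eps$,
\[
\bE\{w_\Lambda(a^Tx)^2\}\ge w_*(1-C\sqrt\eps)\ge w_*/2 .
\]
Hence $\Lambda\preceq(2/w_*)I$. A limit point as $\lambda\downarrow0$ solves \eqref{eq:M}. Lemma~\ref{l:stab}, applied for fixed $n$, gives uniqueness.

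The identity $1-w=wx^TMx/n$ gives $\bE w=1-\gamma_n$ and $\cT1=1-w$. With Fact~\ref{f:mom}, it also gives the bound on $\sup|\cT\phi|$.

Put $\tilde x=\sqrt w\,M^{1/2}x$, so that $\bE(\tilde x\tilde x^T)=I$ and $\|\tilde x\|^2/n=1-w$. Then $\cT=\mathcal A\mathcal A^*$, where $\mathcal A\Lambda=\tilde x^T\Lambda\tilde x/\sqrt n$ for symmetric $\Lambda$. By \eqref{eq:w2},
\[
\|\mathcal A\Lambda\|_2^2\le\bE\{(1-w)\|\Lambda\tilde x\|^2\}\le(1-c)\|\Lambda\|_F^2 .\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:rep}}

Let $S=n^{-1}\sum_ix_ix_i^T$. The first lemma is of the type proved by \citet{yaskov}. Its second half uses the small-ball method of \citet{km}.

\begin{lemma}[Least eigenvalue]\label{l:min}
For large $n$, $\bP\{\lambda_{\min}(S^{(123)})<c\}\le e^{-cn}$.
\end{lemma}

\begin{proof}
Fix $\gamma_1\in(\gamma,1)$. Split the $n-3$ observations into groups of sizes $n_1=\lfloor\gamma_1n\rfloor$ and $n_2$, and let $S_1$ be the contribution of the first group to $S$. We choose a small $\eps$, and then a small $\lambda$. Let $k_\lambda$ be the number of eigenvalues of $S_1$ in $[0,\lambda]$.

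For $i$ in the first group, put $z_i=x_i^T(S_1^{(i)}+\lambda I)^{-1}x_i/n$. Then
\[
\sum_i\frac{z_i}{1+z_i}=\tr\{S_1(S_1+\lambda I)^{-1}\}\le N .
\]
If $k_\lambda\ge\eps n$, then $S_1^{(i)}$ also has at least $\eps n$ eigenvalues in $[0,\lambda]$. Given the latter event, \eqref{eq:sb} shows that $z_i\ge c_\eps/(2\lambda)$ with probability at least $1-\eps$. Therefore
\[
N\ge n_1\,\bP(k_\lambda\ge\eps n)\,(1-\eps)\,c_\eps/(c_\eps+2\lambda),
\]
and $\bP(k_\lambda\ge\eps n)$ is bounded away from one. Replacing an observation changes $k_\lambda$ by at most one. The bounded differences inequality now gives $\bP(k_\lambda>2\eps n)\le e^{-cn}$.

Condition on a first group with $k_\lambda\le2\eps n$, and let $\Pi$ be the spectral projection of $S_1$ for $[0,\lambda]$. A unit vector $a$ with $\|(I-\Pi)a\|^2\ge\eps$ satisfies $a^TS_1a\ge\lambda\eps$. For the other unit vectors we use the second group. Let $\chi(t)=\min(t^2,1)$. The Paley--Zygmund inequality gives $\bE\chi(a^Tx)\ge c_0$, with $c_0$ independent of $\eps$. By symmetrization and contraction, the expected supremum over these vectors of $|n_2^{-1}\sum_i\chi(a^Tx_i)-\bE\chi(a^Tx)|$ is at most
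\[
C(\sqrt{2\eps n}+\sqrt{\eps N})/\sqrt{n_2}\le c_0/4 .
\]
By bounded differences, all these averages exceed $c_0/2$ with probability at least $1-e^{-cn}$. Since $\chi(t)\le t^2$, the lemma follows.
\end{proof}

Set $\eta=n^{-10}$ and $G=(S+\eta I)^{-1}$. By Lemma~\ref{l:min}, $G=O_*(1)$, also after deleting up to three observations. With probability tending to one, all these matrices are within $C\eta$ of the corresponding exact inverses. We may therefore use them in place of the inverses in $P$, $Q$, $L$ and the least squares slope, at a cost of $o_p(1/n)$.

Put $\hat w_i=(1+x_i^TG^{(i)}x_i/n)^{-1}$, with $G^{(0)}=G$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
G=G^{(i)}-\frac{\hat w_i}nG^{(i)}x_ix_i^TG^{(i)},\qquad Gx_i=\hat w_iG^{(i)}x_i,\qquad \frac1n\sum_i\hat w_ix_ix_i^TG^{(i)}=I-\eta G .
\end{equation}
Thus deleting an observation changes $a^TGa'$ by $O_*(1/n)$ for nonrandom unit vectors $a,a'$. Likewise, deleting $j\ne i$ changes $\hat w_i$ by $O_*(1/n)$. Define the random function $\omega(x)=-w\,x^T(G-M)x/n$.

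\begin{lemma}[Leverages]\label{l:lev}
For nonrandom unit vectors, $a^T(G-M)a'=O_*(n^{-1/2})$. Consequently,
\[
\omega_0=O_*(n^{-1/2}),\qquad \omega_0-\omega_0^{(i)}=O_*(1/n),\qquad \hat w_i=w_i+w_i\omega_i^{(i)}+O_*(1/n).
\]
Moreover, if $\phi=O_*(1)$ and $\psi=\cU\phi$, then
\begin{equation}\label{eq:levsum}
\sum_i(\hat w_i/w_i-1)\phi_i=\sum_i(\psi_i-\bE\psi)+O_2(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde M=\bE G$. It is bounded, and $\tilde M\succeq I/(1+\eta)$ by Jensen's inequality. Fact~\ref{f:burk} gives $a^T(G^{(1)}-\tilde M)a'=O_*(n^{-1/2})$. Conditioning on $x_1$, we get $\hat w_1-w_{\tilde M}(x_1)=O_*(n^{-1/2})$. Taking expectations in the last identity of \eqref{eq:SM} yields
\[
\|\bE(w_{\tilde M}xx^T)\tilde M-I\|=O(n^{-1/2}).
\]
Lemma~\ref{l:stab} gives $\|\tilde M-M\|=O(n^{-1/2})$, which proves the first claim. Its consequences follow by conditioning and from the identity $\hat w_i-w_i=\hat w_i\omega_i^{(i)}$.

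By Fact~\ref{f:avg} with $a_n=n^{-1/2}$, the left side of \eqref{eq:levsum} is $n\langle\omega,\phi\rangle+O_2(1)$. To evaluate this, put $\tilde\phi=(I-\cT)^{-1}\phi$ and $\Lambda=\bE(w\tilde\phi xx^T)$. Then $\Lambda$ is bounded, $\tilde\phi-\psi=\phi$, $\psi=wx^TM\Lambda Mx/n$, and $\bE\psi=\tr(\Lambda M)/n$. Let
\[
T_i=\hat w_i\,x_i^TG^{(i)}\Lambda Mx_i/n-\psi_i .
\]
The last identity of \eqref{eq:SM} gives $\sum_iT_i=-\sum_i(\psi_i-\bE\psi)+O_*(n\eta)$. On the other hand,
\[
T_i=w_i\,x_i^T(G^{(i)}-M)\Lambda Mx_i/n+\omega_i^{(i)}\psi_i+O_*(1/n).
\]
By \eqref{eq:M}, the first term has $\bE_i$-mean $\tr\{(G^{(i)}-M)\Lambda\}/n=-\langle\omega^{(i)},\tilde\phi\rangle$. Hence $\bE_iT_i=-\langle\omega,\phi\rangle+O_*(1/n)$. Since $T_i=O_*(n^{-1/2})$ and $T_i-T_i^{(j)}=O_*(1/n)$, Fact~\ref{f:avg} gives $\sum_iT_i=-n\langle\omega,\phi\rangle+O_2(1)$. Comparing the two expressions proves \eqref{eq:levsum}.
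\end{proof}

In the next three lemmas, $r$ is any vector function of fixed dimension that is {\em admissible}, meaning that $r=O_*(1)$ and $\bE(wxr^T)=0$. The quantities $u=wrr^T$, $v=\cU u$, $V=v/w$ and $\Omega$ are formed from this $r$. The indices $k,l$ refer to its components. Define
\[
\delta=\frac1nG\sum_ix_ir_i^T,\qquad t_0=\delta^Tx_0,\qquad t_i=\delta^{(i)T}x_i,\qquad e_i=r_i-\delta^Tx_i,\qquad Q=\sum_ir_ie_i^T .
\]
The normal equations give $n^{-1}\sum_ix_ie_i^T=\eta\delta$ and
\begin{equation}\label{eq:loo}
\delta-\delta^{(i)}=\frac1nG^{(i)}x_ie_i^T,\qquad e_i=\hat w_i(r_i-t_i),\qquad Q-Q^{(i)}=\hat w_i(r_i-t_i)(r_i-t_i)^T .
\end{equation}
For any real numbers $z_i$,
\begin{equation}\label{eq:contr}
\Bigl\|\frac1nG\sum_ix_iz_i\Bigr\|^2\le\frac{\|G\|}n\sum_iz_i^2 .
\end{equation}
Hence $\delta$, $t_i$ and $e_i$ are $O_*(1)$. The differences $\delta-\delta^{(j)}$ and $t_i-t_i^{(j)}$ are $O_*(n^{-1/2})$.

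\begin{lemma}[Prediction noise]\label{l:noise}
Let $\phi=O_*(1)$ and let $\pi$ be a fixed polynomial.
\begin{enumerate}
\item[(a)] $\|\bE\delta\|=O(n^{-1/2})$, and $a^T\delta=O_*(n^{-1/2})$ for nonrandom unit $a$.
\item[(b)] $\bE_0\{\phi_0\pi(t_0)\}$ differs from its mean by $O_*(n^{-1/2})$. The matrix $\bE_0\{\phi_0\pi(t_0)x_0x_0^T\}$ differs from its mean by $O_*(n^{1/4})$ in Frobenius norm.
\item[(c)] Let $T=O_*(1)$ be a function of observations $0,\dots,n$ that is symmetric in $1,\dots,n$, with $T-T^{(1)}=O_*(n^{-1/2})$. Then
\[
\bE'(t_0T)=\bE'\{(x_0^TMx_1)\,e_1\,(T-T^{(1)})\}+O_*(n^{-1/2}).
\]
\item[(d)] Given observation $0$, each moment of $t_0$, and its characteristic function at each fixed point, differ from those of $\cN(0,V_0)$ by $O_*(n^{-1/4})$.
\end{enumerate}
Parts (a) and (b) also hold after deleting one observation.
\end{lemma}

\begin{proof}
(a) By \eqref{eq:SM} and admissibility, $\bE\delta=\bE[G^{(1)}\bE_1\{(\hat w_1-w_1)x_1r_1^T\}]$. This is $O(n^{-1/2})$ by Fact~\ref{f:mom}. Also $a^T(\delta-\delta^{(i)})=O_*(1/n)$, so Fact~\ref{f:burk} applies. Both bounds pass to $\delta^{(i)}$ by \eqref{eq:loo}.

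(b) Taylor's formula gives
\begin{equation}\label{eq:taylor}
\pi(t_0)-\pi(t_0^{(i)})=\sum_l\partial_l\pi(t_0^{(i)})\,e_{il}\,x_0^TG^{(i)}x_i/n+O_*(1/n).
\end{equation}
The vector $\bE_0\{\phi_0\partial_l\pi(t_0^{(i)})x_0\}$ and the tensor $\bE_0\{\phi_0\partial_l\pi(t_0^{(i)})x_0^{\otimes3}\}$ are independent of observation $i$. By Fact~\ref{f:mom}, their Euclidean norms are $O_*(1)$ and $O_*(n^{3/4})$. The same bounds hold after contraction with $G^{(i)}x_i$. The remainder in \eqref{eq:taylor} contributes $O_*(1/n)$ to the matrix in operator norm, and hence $O_*(n^{-1/2})$ in Frobenius norm. Thus deleting observation $i$ changes the scalar by $O_*(1/n)$ and the matrix by $O_*(n^{-1/4})$ in Frobenius norm. Now apply Fact~\ref{f:burk}. The argument is the same with one observation deleted.

(c) By \eqref{eq:M}, \eqref{eq:loo} and Fact~\ref{f:mom}, $\bE_i(Mx_ie_i^T)=-\delta^{(i)}+O_*(n^{-1/2})$. The normal equations then give
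\[
\delta=\frac1n\sum_i(1-\bE_i)(Mx_ie_i^T)+O_*(n^{-1/2}),
\]
where the remainder is independent of $x_0$. By symmetry,
\[
\bE'(t_0T)=\bE'\bigl[(T-T^{(1)})\,(1-\bE_1)\{(x_0^TMx_1)e_1\}\bigr]+O_*(n^{-1/2}).
\]
The term $\bE_1\{(x_0^TMx_1)e_1\}$ is $O_*(1)$ and can be dropped.

(d) Let $\pi$ be a polynomial, or $\pi(t)=\exp(\imath\theta^Tt)$ with $\theta$ bounded. Equation \eqref{eq:taylor} holds in both cases. Apply (c) to $T=\pi(t_0)$ and replace $\hat w_1$ by $w_1$. This gives
\[
\bE'\{t_{0k}\pi(t_0)\}=\sum_l\bE'\{\partial_l\pi(t_0^{(1)})\,x_0^TM\Lambda_{kl}G^{(1)}x_0/n\}+O_*(n^{-1/2}),
\]
where $\Lambda_{kl}=\bE_1\{w_1^2(r_1-t_1)_k(r_1-t_1)_lx_1x_1^T\}$. Put
\[
\bar\Lambda_{kl}=\bE\{w_0^2(r_0-t_0)_k(r_0-t_0)_lx_0x_0^T\}.
\]
This matrix is bounded and is within $O(n^{-1/2})$ of $\bE\Lambda_{kl}$ in operator norm. By (b), $\|\Lambda_{kl}-\bar\Lambda_{kl}\|_F=O_*(n^{1/4})$. Replacing $\Lambda_{kl}$ by $\bar\Lambda_{kl}$ therefore changes the quadratic form by at most
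\[
\|(\Lambda_{kl}-\bar\Lambda_{kl})Mx_0\|\,\|G^{(1)}x_0\|/n=O_*(n^{-1/4}).
\]
Lemma~\ref{l:lev} then allows us to replace $G^{(1)}$ by $M$. With $\tilde V_{kl}=x^TM\bar\Lambda_{kl}Mx/n$, we obtain
\begin{equation}\label{eq:stein}
\bE'\{t_0\pi(t_0)\}=\tilde V_0\,\bE'\nabla\pi(t_0)+O_*(n^{-1/4}).
\end{equation}
In particular, $\bE't_0=O_*(n^{-1/4})$ and $\bE'(t_0t_0^T)=\tilde V_0+O_*(n^{-1/4})$. Substitution in $\bar\Lambda_{kl}$ gives
\[
w\tilde V=\cT\{u+w\tilde V+O_*(n^{-1/4})\}.
\]
Since $v=\cT(u+v)$, Proposition~\ref{prop:M} yields $\sup\|w\tilde V-v\|=O(n^{-1/4})$. Hence \eqref{eq:stein} holds with $V_0$ in place of $\tilde V_0$.

The moments follow by induction on the degree. For $\chi(z)=\bE'\exp(\imath z\theta^Tt_0)$, the same identity reads $d\chi/dz=-z\,\theta^TV_0\theta\,\chi+O_*(n^{-1/4})$. Integrate over $[0,1]$, using $V_0\succeq0$.
\end{proof}

\begin{lemma}[Bias]\label{l:bias}
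We have $\sum_i(\hat w_i-w_i)r_it_i^T=\sqrt n\,\Omega+O_2(n^{1/4})$. With $\Xi_k=\bE(w^2r_kx^{\otimes3})$,
\begin{equation}\label{eq:Ombound}
|\Omega_{kl}|\le Cn^{-3/2}\|\Xi_k\|_F\|\Xi_l\|_F\le C .
\end{equation}
\end{lemma}

\begin{proof}
Define the bilinear form
\[
\mathfrak b(\Lambda,\Lambda')=\bE\{w^2w'^2r_kr'_l(x^TMx')(x^T\Lambda x')(x^T\Lambda'x')\}.
\]
It is the tensor inner product of $\Xi_k$ and $(M\otimes\Lambda\otimes\Lambda')\Xi_l$. Since $\Omega_{kl}=n^{-3/2}\mathfrak b(M,M)$, Fact~\ref{f:mom} gives \eqref{eq:Ombound}.

By Fact~\ref{f:avg} and Lemma~\ref{l:lev}, the sum in the lemma equals $n\Upsilon+O_2(1)$, where $\Upsilon=\bE_0(w_0\omega_0r_0t_0^T)$.

{\em Step 1: concentration.} By \eqref{eq:SM},
\begin{equation}\label{eq:domega}
\omega_0-\omega_0^{(i)}=w_0\hat w_i(x_0^TG^{(i)}x_i)^2/n^2 .
\end{equation}
With $\Lambda=\bE_0(w_0^2r_{0k}t_{0l}^{(i)}x_0x_0^T)$, we therefore have
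\[
(\Upsilon-\Upsilon^{(i)})_{kl}=\frac{\hat w_i}{n^2}x_i^TG^{(i)}\Lambda G^{(i)}x_i+\frac{e_{il}}n\bE_0(w_0\omega_0^{(i)}r_{0k}x_0)^TG^{(i)}x_i+O_*(n^{-3/2}).
\]
Lemma~\ref{l:noise}(a) gives $\|\bE\Lambda\|=O(n^{-1/2})$, and then Lemma~\ref{l:noise}(b) gives $\|\Lambda\|_F=O_*(n^{1/4})$. Thus the first term is $O_*(n^{-5/4})$. The second is $O_*(n^{-3/2})$. By Fact~\ref{f:burk}, $n(\Upsilon-\bE\Upsilon)=O_*(n^{1/4})$.

{\em Step 2: the mean.} Apply Lemma~\ref{l:noise}(c) to $T=\sqrt n\,\omega_0$. By \eqref{eq:domega},
\[
\sqrt n\,\bE\Upsilon_{kl}=n^{-3/2}\,\bE\bigl\langle\Xi_k,(M\otimes G^{(1)}\otimes G^{(1)})\,\bE_1(\hat w_1e_{1l}x_1^{\otimes3})\bigr\rangle_F+O(n^{-1/2}).
\]
In Frobenius norm,
\[
\bE_1(\hat w_1e_{1l}x_1^{\otimes3})=\Xi_l-\bE_1(w_1^2t_{1l}x_1^{\otimes3})+O_*(n^{1/4}).
\]
The expected squared norm of the middle term is $\bE\{w^2w'^2(x^Tx')^3x^T\Psi x'\}$, where $\Psi$ is the second-moment matrix of the $l$th column of $\delta^{(1)}$. Lemma~\ref{l:noise}(a) gives $\|\Psi\|=O(1/n)$, so $\|\Psi\|_F=O(n^{-1/2})$ and this expectation is $O(n)$. Hence
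\[
\sqrt n\,\bE\Upsilon_{kl}=n^{-3/2}\,\bE\,\mathfrak b(G^{(1)},G^{(1)})+O(n^{-1/4}).
\]

{\em Step 3: removing the resolvent.} Let $\Delta_i$ be the Doob martingale differences of $G^{(1)}$. Then
\[
\bE\,\mathfrak b(G^{(1)},G^{(1)})=\mathfrak b(\bE G^{(1)},\bE G^{(1)})+\sum_i\bE\,\mathfrak b(\Delta_i,\Delta_i).
\]
The first term is $\mathfrak b(M,M)+O(n)$ by Lemma~\ref{l:lev}. For rank-one arguments of unit norm, $\mathfrak b$ factors as $\bE(\phi x)^TM\,\bE(\psi x)$ with $\phi,\psi=O_*(1)$, and so is bounded. Thus $|\mathfrak b(\Lambda,\Lambda')|$ is at most $C$ times the product of the nuclear norms of its arguments. By \eqref{eq:SM}, the nuclear norm of $\Delta_i$ is $O_*(1)$, so the sum is $O(n)$. We conclude that $\sqrt n\,\bE\Upsilon=\Omega+O(n^{-1/4})$.
\end{proof}

Since $Q=\sum_i\hat w_ir_i(r_i-t_i)^T$, equation \eqref{eq:levsum} and Lemma~\ref{l:bias} give
\begin{equation}\label{eq:Q}
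Q=\sum_i(u_i+v_i-\bE v)-\sum_iw_ir_it_i^T-\sqrt n\,\Omega+O_2(n^{1/4}).
\end{equation}
By admissibility, $\bE_i(w_ir_it_i^T)=0$. Fact~\ref{f:avg} then shows that $Q/n-\bE u=O_2(n^{-1/2})$.

\begin{lemma}[Central limit theorem]\label{l:clt}
Let $\Theta$ be bounded and symmetric, and let $\phi=O_*(1)$ have mean zero. Put $\xi_i=\phi_i-w_ir_i^T\Theta t_i$. Then $n^{-1/2}\sum_i\xi_i$ is asymptotically $\cN(0,\sigma^2)$, where $\sigma^2=\bE\phi^2+2\bE\tr(\Theta u\Theta v)$.
\end{lemma}

\begin{proof}
Define
\[
T=n^{-1/2}\Bigl[\sum_i\phi_i+\tr\Theta\Bigl\{Q+\sqrt n\,\Omega-\sum_i(u_i+v_i-\bE v)\Bigr\}\Bigr].
\]
By \eqref{eq:Q}, $T=n^{-1/2}\sum_i\xi_i+O_2(n^{-1/4})$. By \eqref{eq:loo}, $T-T^{(1)}=\Delta/\sqrt n$, where
\[
\Delta=\phi_1-2w_1r_1^T\Theta t_1+w_1\{t_1^T\Theta t_1-\tr(\Theta V_1)\}+\bE\tr(\Theta v)+O_*(n^{-1/2}).
\]
By Lemma~\ref{l:noise}(b) and (d), we may evaluate $\bE_1(\xi_1\Delta)$ as if $t_1$ were $\cN(0,V_1)$ given observation 1, at a cost of $O_*(n^{-1/4})$. The terms that are odd in $t_1$ then vanish. So do the products of $\phi_1$ with the centered quadratic term and with the constant. What remains is
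\[
\bE_1(\xi_1\Delta)=\bE\phi^2+2\bE(w^2r^T\Theta V\Theta r)+O_*(n^{-1/4})=\sigma^2+O_*(n^{-1/4}).
\]
Let $\chi(\theta)=\bE e^{\imath\theta T}$. Since $\bE_1\xi_1=0$, we have, uniformly for bounded $\theta$,
\begin{align*}
\frac{d\chi}{d\theta}&=\imath\sqrt n\,\bE\{\xi_1(e^{\imath\theta T}-e^{\imath\theta T^{(1)}})\}+O(n^{-1/4})\\
&=-\theta\,\bE\{e^{\imath\theta T^{(1)}}\bE_1(\xi_1\Delta)\}+O(n^{-1/4})
=-\theta\sigma^2\chi(\theta)+O(n^{-1/4}).
\end{align*}
Integration gives $\chi(\theta)=\exp(-\sigma^2\theta^2/2)+O(n^{-1/4})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
The residual $r=f-\beta^Tx$ is admissible. Since $f-r$ is linear in $x$, the functions $f$ and $r$ have the same residual sum of squares $Q$. Also $\hat\Sigma_f=n^{-1}\sum_if_if_i^T+O_p(1/n)$. Expanding \eqref{eq:K} gives
\[
\tr\{\Theta(K-K^*)\}=-\tr\{\Theta(Q/n-R)\}+\tr\{(\hat\Sigma_f-I)R\Theta\}+O_p(1/n).
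\]
Let $\phi$ be the centered version of $\tr\{\Theta(u+v)\}-f^TR\Theta f$. By \eqref{eq:Q}, $\tr(\Theta W_n)=-n^{-1/2}\sum_i\xi_i+o_p(1)$. Lemma~\ref{l:clt} and \eqref{eq:Ombound} complete the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:values}}

Put $\bar w=1-\gamma_n$, $M_0=I/\bar w$ and $\zeta=(\|Z\|^2-p)/n$. Direct calculation gives
\begin{equation}\label{eq:w0}
w_{M_0}=\frac{\bar w}{1+\zeta}=\bar w-\zeta w_{M_0}=\bar w(1-\zeta)+\zeta^2w_{M_0}.
\end{equation}
We have $\bE(x\bar r^T)=0$ and $\bE(\bar r\bar r^T)=I-A$. Since $f$ and $\bar r$ have the same weighted residual,
\begin{equation}\label{eq:R}
\beta-\bar\beta=M\,\bE\{(w-\bar w)x\bar r^T\},\qquad R=\bE(w\bar r\bar r^T)-(\beta-\bar\beta)^TM^{-1}(\beta-\bar\beta).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
(a) This follows from Theorem~\ref{thm:rep} and Weyl's inequality.

(b) By \eqref{eq:w0}, $\|\cE(M_0)\|\le C\|\zeta\|_2$. Lemma~\ref{l:stab} gives $\|M-M_0\|\le C\|\zeta\|_2$. Since $w\|x\|^2/n\le1$, we have $|w-w_{M_0}|\le\|M-M_0\|$. Hence
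\begin{equation}\label{eq:wclose}
\|w-\bar w\|_2+\|\beta-\bar\beta\|\le C\|\zeta\|_2 ,
\end{equation}
and \eqref{eq:R} gives the bound. As $\zeta=O_*(1)$, the thin-shell condition implies $\|\zeta\|_2\to0$.

(c) If $\var(w)\to0$, then \eqref{eq:M} gives $\|M-M_0\|\to0$. Also $x^TMx/n=1/w-1\toP\gamma/(1-\gamma)$, so the thin-shell condition holds. We may thus assume that $\var(w)\ge8\eps$ along a subsequence.

Since $0<w\le1$, we have $\bE(w-\bar w)_+\ge4\eps$. The event $\mathcal H=\{w\ge\bar w+2\eps\}$ therefore has probability at least $2\eps$. By Markov's inequality, its probability is also bounded away from one. Let $Y$ be $1_{\mathcal H}$ times an independent symmetric sign, with one slice for each value. Then $Y/\sqrt{\bP(\mathcal H)}=a^Tf$ for a unit vector $a$, and $\beta a=0$. Hence
\[
\lambda_2^*\le a^TK^*a=1-\bE(w\mid\mathcal H)\le\gamma_n-2\eps ,
\]
and (a) completes the proof.
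\end{proof}

\begin{proof}[Verification of Example~\ref{ex:ell}]
All unit projections of $Z$ have the same fixed continuous law with finite moments, so both assumptions hold. By uniqueness and rotation invariance, $M=\diag(1/\bar w,mI_p)$. Hence $w-(1+\gamma m\xi^2)^{-1}\toP0$, and $\bE w=\bar w$ forces $\gamma m\to c_*$.

Use the orthonormal contrasts
\[
\phi=\sqrt2\,\mathrm{sign}(Y)\,1\{|Y|>y_*\},\qquad \psi=2\cdot1\{|Y|>y_*\}-1 .
\]
The function $\bE(\psi\mid\xi)$ has mean zero and is strictly increasing, so $-\bE(w\psi)\to D>0$. The symmetry $Z\mapsto-Z$ makes $R$ diagonal in this basis. Its entries satisfy
\[
R_{11}\le\bE(w\phi^2)=\bar w+\bE(w\psi),\qquad R_{22}=\bar w-\{\bE(w\psi)\}^2/\bar w .
\]
Thus $K^*_{11}\ge\gamma+D-o(1)$ and $K^*_{22}\to\gamma+D^2/(1-\gamma)$. Since $D\le1-\gamma$, the latter is the limit of $\lambda_2^*$.
\end{proof}

Corollary~\ref{cor:simple} follows from Theorem~\ref{thm:rep} and Fact~\ref{f:pert}.

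\begin{proof}[Proof of Theorem~\ref{thm:goe}]
Assumption~\ref{ass:q} gives $\|\zeta\|_2=O(n^{(\nu-1)/2})=o(n^{-1/4})$. It also gives $\var(x^T\Lambda x)\le Cn^\nu\|\Lambda\|_F^2$. By duality,
\begin{equation}\label{eq:dual}
\|\bE(\phi xx^T)-(\bE\phi)I\|_F\le Cn^{\nu/2}\|\phi\|_2 .
\end{equation}

{\em Step 1: the bias.} Let $\phi=w^2r_k$. Apply \eqref{eq:dual} to $\phi$ times each coordinate of $x$, and sum the squares. This gives
\[
\|\Xi_k\|_F^2\le Cn^{1+\nu}+Cn\|\bE(\phi x)\|^2=o(n^{3/2}).
\]
By \eqref{eq:Ombound}, $\Omega\to0$.

{\em Step 2: the center.} By \eqref{eq:wclose} and \eqref{eq:dual}, $\|M^{-1}-\bar wI\|_F=O(n^{\nu-1/2})$. Hence $M-M_0$ has nuclear norm $o(\sqrt n)$. As $|w-w_{M_0}|\le|x^T(M-M_0)x|/n$, diagonalizing $M-M_0$ gives
\[
\bE(|w-w_{M_0}|\,\|\bar r\|^2)=o(n^{-1/2}).
\]
Truncating $\|\bar r\|$ at a small power of $n$ shows that $\bE(\zeta^2\|\bar r\|^2)=o(n^{-1/2})$. Now \eqref{eq:w0}--\eqref{eq:wclose} yield
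\[
R=\bar w(I-A)-\bar w\,\bE(\zeta\bar r\bar r^T)+o(n^{-1/2}),
\]
which is \eqref{eq:Kstar}.

{\em Step 3: the variance.} For centered $\phi$, \eqref{eq:dual} gives
\[
\|\cT\phi\|_2^2\le\langle\phi,\cT\phi\rangle\le\frac Cn\|\bE(w\phi xx^T)\|_F^2\le C\{n^{\nu-1}+\var(w)\}\|\phi\|_2^2 .
\]
Also $\|\cT1-\gamma\|_2\to0$. Therefore, for every $\phi$,
\begin{equation}\label{eq:Ulim}
\Bigl\|\cU\phi-\frac{\gamma}{1-\gamma}\bE\phi\Bigr\|_2=o(1)\|\phi\|_2 .
\end{equation}
Up to errors that vanish in $L^2$, we thus have $u=(1-\gamma)\bar r\bar r^T$ and $v=\gamma(I-A)$. Hence
\[
\sigma_n^2(\Theta)=(1-\gamma)^2\var\{\bar r^T\Theta\bar r-f^T(I-A)\Theta f\}+2\gamma(1-\gamma)\tr[\{\Theta(I-A)\}^2]+o(1).
\]

{\em Step 4: the eigenvalues.} We have $K=\gamma_nI+\bar wA+o_p(n^{-1/4})$. By Fact~\ref{f:pert}, it suffices to study $O^TKO$ and $a^TKa$. For $\Theta=O\Theta_0O^T$, the first variance term vanishes and the second is $2\gamma(1-\gamma)\|\Theta_0\|_F^2$. Thus $O^TW_nO\tod\sqrt{\gamma(1-\gamma)}\,\cG_{q-d}$, which gives (a). Taking $\Theta=aa^T$ gives (b).

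For (c), let $\Pi$ project onto the column space of $\Sigma^{1/2}B$. By linearity, $\bar r$ is a function of $(Y,\Pi Z)$. The hypotheses give
\[
\bE(\|Z\|^2-p\mid Y,\Pi Z)=\|\Pi Z\|^2-\rank(\Pi),
\]
so $\Gamma_n=O(p^{-1/2})$.
\end{proof}

\begin{proof}[Verification of Example~\ref{ex:skew}]
The pair $(Y,(\|Z\|^2-p)/\sqrt p)$ is bounded in $L^2$ and converges to a centered normal pair with covariance $\kappa$. Let $p_h$ and $m_h$ be the slice probabilities and slice means of a standard normal variable. Up to sign, the values of $f^\circ$ converge to numbers $z_h$ with
\[
\sum_hp_hz_h=\sum_hp_hm_hz_h=0,\qquad \sum_hp_hz_h^2=1 .
\]
Hence $\Gamma=\kappa\sum_hp_hz_h^2m_h$. As $y_*\to\infty$, we have $p_3m_3|z_3|\le\sqrt{p_3}\,m_3\to0$. The two linear equations then force $z_1,z_2\to0$. Therefore $p_3z_3^2\to1$, while $m_3\to\infty$.
\end{proof}

\section{Proofs for Section~\ref{sec:test}}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
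In Example~\ref{ex:ell} there is one null eigenvalue. Each test compares $n\hat\lambda_2$ with a chi-squared, normal or scaled Beta quantile equal to $p+O(\sqrt p)$. This proves the first claim. The second follows by summing over $j$ in Theorem~\ref{thm:goe}(a), since $\tr\cG_{q-d}\sim\cN(0,2(q-d))$. For the third, choose the sign of $\kappa$ and take $y_*$ large.
\end{proof}

For functions $\phi,\psi$, write $(L\psi)_i=\sum_{j\ne i}L_{ij}\psi_j$ and $J(\phi,\psi)=n^{-1}\sum_i\phi_i(L\psi)_i$. In the regularized version, $L_{ij}=x_i^TG^{(ij)}x_j/n$.

\begin{lemma}[Leave-two-out forms]\label{l:L}
Let $\phi,\psi=O_*(1)$ and $b=M\,\bE(\psi x)$. Form $t_i$ from the admissible function $r=\psi/w-b^Tx$. Then
\[
(L\psi)_i=b^Tx_i+t_i+O_*(n^{-1/2}),\qquad J(\phi,\psi)=\bE(\phi x)^TM\,\bE(\psi x)+O_2(n^{-1/2}).
\]
If $\bE(\phi x)=\bE(\psi x)=0$, then $J(\phi,\psi)=n^{-1}\sum_i\phi_it_i+O_2(1/n)$.
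\end{lemma}

\begin{proof}
Put $z_j=\psi_jx_j^T(G^{(j)}-M)x_j/n=O_*(n^{-1/2})$. Then $\psi_j/\hat w_j=b^Tx_j+r_j+z_j$. By \eqref{eq:SM},
\[
\frac1n\sum_jG^{(j)}x_j\psi_j=(I-\eta G)b+\delta+\varrho,\qquad \varrho=\frac1nG\sum_jx_jz_j .
\]
By \eqref{eq:contr}, $\varrho=O_*(n^{-1/2})$. The computation behind \eqref{eq:loo} gives
\[
\varrho-\varrho^{(j)}=\frac1nG\sum_{k\ne j}x_k(z_k-z_k^{(j)})+\frac{\hat w_j}nG^{(j)}x_j(z_j-x_j^T\varrho^{(j)}).
\]
The first term is $O_*(1/n)$ by \eqref{eq:contr}, since $z_k-z_k^{(j)}=O_*(1/n)$. The second is also $O_*(1/n)$.

Apply the same argument to the sample without observation $i$. It gives
\[
(L\psi)_i=b^Tx_i+t_i+x_i^T\varrho^{(i)}+O_*(\eta),\qquad \varrho^{(i)}=O_*(n^{-1/2}),\qquad \varrho^{(i)}-\varrho^{(ij)}=O_*(1/n).
\]
This proves the first claim. By Lemma~\ref{l:noise}(a), $\bE_i(\phi_it_i)=\bE(\phi x)^T\delta^{(i)}=O_*(n^{-1/2})$. Fact~\ref{f:avg} then gives $\sum_i\phi_it_i=O_2(\sqrt n)$, and the second claim follows.

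If $\bE(\phi x)=0$, then $\bE_i(\phi_ix_i^T\varrho^{(i)})=0$. Fact~\ref{f:avg} with $a_n=n^{-1/2}$ gives $\sum_i\phi_ix_i^T\varrho^{(i)}=O_2(1)$, which proves the third claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
(a) Both $\bar f$ and $\hat\Sigma_f-I$ are $O_p(n^{-1/2})$. Lemma~\ref{l:L} therefore gives $J=\bar\beta^TM\bar\beta+O_p(n^{-1/2})$. The matrix $\bar\beta^TM\bar\beta$ dominates $A$ and has the same kernel. By Fact~\ref{f:pert}, the $q-d$ smallest eigenvalues of $J$ are those of $O^TJO$ up to $O_p(1/n)$, and $\hat\Pi_d=OO^T+o_p(1)$.

Since $\bE(xf^{\circ T})=0$, the forms $J(1,f^\circ)$ and $J(f,f^\circ)$ are $O_p(n^{-1/2})$. Centering and standardizing $f$ thus change $O^TJO$ by only $O_p(1/n)$. Form $t_i$ from $r=f^\circ/w$. Lemma~\ref{l:L} gives
\[
O^TJO=\frac1n\sum_iw_ir_it_i^T+O_p(1/n).
\]
Lemma~\ref{l:clt} with $\phi=0$ gives the stated variance. Under Assumption~\ref{ass:q}, \eqref{eq:wclose} and \eqref{eq:Ulim} show that it converges to $2\gamma(1-\gamma)^{-3}\|\Theta\|_F^2$.

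(b) Put $\varsigma^2=\bE\tr(u^\circ v^\circ)$. Since $\sum_is_i=n\tr(\hat\Pi_dJ)$, part (a) shows that $n^{-1/2}\sum_is_i$ is asymptotically $\cN(0,2\varsigma^2)$.

By Lemma~\ref{l:L} and the boundedness of $f$, we have $n^{-1}\sum_i(s_i-f_i^{\circ T}t_i)^2\toP0$. Fact~\ref{f:avg} and Lemma~\ref{l:noise}(b) and (d) give
\[
\frac1n\sum_i(f_i^{\circ T}t_i)^2=\bE(f^{\circ T}v^\circ f^\circ/w)+o_p(1)=\varsigma^2+o_p(1).
\]
It remains to bound $\varsigma^2$ from below. Let $\phi$ be the first component of $f^\circ$. Since $\cU\succeq\cT\succeq0$ and $M\succeq I$,
\[
\varsigma^2\ge\langle\phi^2/w,\cT(\phi^2/w)\rangle=\frac1n\|M^{1/2}\bE(\phi^2xx^T)M^{1/2}\|_F^2\ge\frac{\{\bE(\phi^2\|x\|^2)\}^2}{nN}.
\]
The function $\phi$ is bounded with $\bE\phi^2=1$. By \eqref{eq:sb} with $\Pi=I$, $\bE(\phi^2\|x\|^2)\ge c_\eps n(1-C\eps)$. Taking $\eps$ small gives $\varsigma^2\ge c$.

(c) At step $d'<d$, part (a) gives $n^{-1}\sum_is_i\ge\rho_d^2-o_p(1)$. Lemma~\ref{l:L} gives $\sum_is_i^2=O_p(n)$. Hence $U_{d'}\toP\infty$, and the last claim follows from (b).
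\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
We may assume that $Y$ is uniform on $[0,1]$. Put $\phi_y=1\{Y\le y\}$, and include $y_H=\hat y_H=1$ among the cut points. Let $\Lambda$ be one of the $n\times n$ matrices $I$, $I-P$ and $L$. Define
\[
\mathcal D(\phi,\psi)=\sqrt n\Bigl\{\frac1n\sum_{i,j}\Lambda_{ij}\phi_i\psi_j-\mathcal B(\phi,\psi)\Bigr\},
\]
where $\mathcal B(\phi,\psi)$ is, respectively,
\[
\bE(\phi\psi),\qquad \bE(w\phi\psi)-\bE(w\phi x)^TM\,\bE(w\psi x),\qquad \bE(\phi x)^TM\,\bE(\psi x).
\]
For $\phi,\psi=O_*(1)$, equations \eqref{eq:loo} and \eqref{eq:Q} and Lemma~\ref{l:L} give $\mathcal D(\phi,\psi)=O_2(1)$ and $(\Lambda\psi)_i=O_*(1)$. Also $|\Lambda_{ii}|\le1$. For $i\ne j$ we have $P_{ij}=\hat w_i\hat w_j^{(i)}L_{ij}$, so $\Lambda_{ij}=O_*(n^{-1/2})$.

We can therefore choose a nonrandom $\ell\to\infty$ with $\ell=n^{o(1)}$ such that, with probability tending to one,
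\[
\max_{i,h}|(\Lambda\phi_{y_h})_i|\le\ell,\qquad \sqrt n\max_{i\ne j}|\Lambda_{ij}|\le\ell,\qquad \sqrt n\max_h|\hat y_h-y_h|\le\ell .
\]
By H\"older's inequality, we may also require $\|\bE\{(\phi_y-\phi_{y'})x\}\|\le\ell\max(|y-y'|,1/n)$.

Cover each window $|y-y_h|\le\ell/\sqrt n$ by a grid of mesh $\ell^{-3}/\sqrt n$. At a grid point, $\ell^9(\phi_y-\phi_{y_h})=O_*(1)$, because its $k$th absolute moment is at most $\ell^{9k+1}/\sqrt n$. By bilinearity,
\[
\mathcal D(\phi_y,\phi_{y'})-\mathcal D(\phi_{y_h},\phi_{y_{h'}})=O_2(\ell^{-9}).
\]
The maximum over the $O(\ell^8)$ pairs of grid points is thus $o_p(1)$.

With probability tending to one, each cell contains $O(\sqrt n\,\ell^{-3})$ observations and each window contains $O(\sqrt n\,\ell)$. Then $\max_i|(\Lambda\phi_y)_i|=O(\ell^2)$ throughout the windows. Moving one argument within a cell therefore changes $\mathcal D$ by $O(1/\ell)$. We conclude that
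\begin{equation}\label{eq:equi}
\mathcal D(\phi_{\hat y_h},\phi_{\hat y_{h'}})=\mathcal D(\phi_{y_h},\phi_{y_{h'}})+o_p(1).
\end{equation}

The contrast $f$ is a linear combination of the $\phi_{y_h}$, with coefficients that are smooth in $(y_h)$. By \eqref{eq:equi}, the root-$n$ deviations of $\bar f$, $\hat\Sigma_f$, $Q/n$ and $J$ from their population values change by $o_p(1)$ when $(y_h)$ is replaced by $(\hat y_h)$. This proves the first claim.

Under linearity, $\rank(A)\le d$ for all cut points. So the rank at $(\hat y_h)$ is $d$ with probability tending to one, and $O$ can be chosen so that $f^\circ$ changes by $O_p(n^{-1/4})$ in $L^2$. Under Assumption~\ref{ass:q}, $O^T\Gamma_nO$ then changes by $O_p(n^{\nu/2-1/4})=o_p(1)$. The error in \eqref{eq:Kstar} is uniform over slices with probabilities bounded below. Hence the limits of the null blocks of $K$ and $J$ are unchanged.

Finally, $L_{ij}=P_{ij}/(\hat w_i\hat w_j)+O_*(n^{-3/2})$ for $i\ne j$, so $\|L\|=O_p(n^\eps)$ for every $\eps>0$. Only $O_p(\sqrt n)$ observations change slices. Thus the vector $(s_i)$ changes by $o_p(\sqrt n)$ in norm at step $d$, and it remains $O_p(\sqrt n)$ at earlier steps. This proves the claims about $U_d$ and $U_{d'}$.
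\end{proof}

\section{Proofs for Section~\ref{sec:dir}}

\begin{proof}[Proof of Theorem~\ref{thm:dir}]
Take $r=f-\beta^Tx$. Up to the negligible regularization error, the least squares coefficient of $f$ on $x$ is $\beta+\delta$. Let $\delta_Z$ consist of the last $p$ rows of $\delta$. By Theorem~\ref{thm:rep} and Fact~\ref{f:pert},
\[
\Sigma^{1/2}\hat b_k=(\beta_Z+\delta_Z)\hat\Sigma_f^{-1/2}\hat a_k\hat\lambda_k^{-1/2}+o_p(1/n)=b_k^*+\delta_Za/\sqrt{\lambda_k^*}+O_p(n^{-1/2}).
\]

(a) By Lemma~\ref{l:noise}(a), every nonrandom unit projection of $\delta$ is $O_*(n^{-1/2})$. This includes its first row. By Lemma~\ref{l:noise}(b) and (d), $\delta^T\delta=\bE_0(t_0t_0^T)=\bE V+O_*(n^{-1/4})$.

(b) The least squares fit passes through the sample means. Hence
\[
(\beta_Z+\delta_Z)^T(Z_0-\bar Z)=\beta^Tx_0+t_0-\bar f+o_p(1).
\]
Now use $\bar f\toP0$ and Lemma~\ref{l:noise}(d).

(c) The first claim follows from \eqref{eq:wclose}. Since $(I-\cT)1=w$, we have $\cU w=1-w$. By \eqref{eq:wclose} and $1/w=O_*(1)$, the difference $1/w-w/(1-\gamma)^2$ vanishes in $L^2$. Therefore $\cU(1/w)\to\gamma/(1-\gamma)^2$ in $L^2$. By self-adjointness and Theorem~\ref{thm:first}(b),
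\[
\bE V=\bE\{u\,\cU(1/w)\}=\frac{\gamma R}{(1-\gamma)^2}+o(1)=\frac{\gamma}{1-\gamma}(I-A)+o(1).\qedhere
\]
\end{proof}

\end{document}
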